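\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{hyperref}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Tanaka's functional for hard spheres]{Tanaka's functional for hard spheres: lifting, monotonicity, and exponential contraction to equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We show that the quadratic Wasserstein distance to the Maxwellian equilibrium $M$ is a Lyapunov functional for the spatially homogeneous Boltzmann equation for hard spheres. For Maxwell molecules this is a classical theorem of Tanaka. We further prove that $W_2(f_t,M)\le e^{-\lambda t}W_2(f_0,M)$ for all energy-conserving measure solutions of unit mass and temperature, where $\lambda>0$ is explicit and depends only on the dimension $d\ge2$. For the collision kernels $|(v-v_*)\cdot\omega|^\gamma$ with $0<\gamma<1$, the distance is still nonincreasing, but this estimate fails for every $\lambda>0$. Along the three-dimensional Landau--Coulomb equation, the distance can increase.
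\end{abstract}

\maketitle

\section{Introduction}

\subsection{Liftings and Lyapunov functionals in kinetic theory}
Besides the entropy, the Fisher information is nonincreasing along the spatially homogeneous Landau and Boltzmann equations, for all the usual physical interactions \cite{GS1,ISV}. The proofs pass from the solution $f$ to the tensor product $f\otimes f$, on which collisions act linearly. Guillen and Silvestre \cite{GS2} isolated the property which makes this possible. A functional $J$ of probability measures on $\R^{2d}$ is a \emph{lifting} of a functional $j$ of probability measures on $\R^d$ if
\[
J(f\otimes f)=2j(f)\qquad\text{and}\qquad J(F)\ge 2j(\Pi F)\quad\text{for symmetric }F,
\]
where $\Pi F$ is the marginal of $F$. They asked for further functionals with a natural lifting, as these are candidates for new monotonicity theorems. Merz and Zacher \cite{MZ} found a large class of them, the nonlocal Fisher informations.

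Our starting point is the question which motivates \cite{MZ}: is there a nonlocal functional with a natural lifting which does decrease along the Boltzmann equation when the collision rate depends on the relative velocity? For the basic model, the hard-sphere gas, monotone quantities are scarce. For instance, the entropy production is not one of them \cite{Si}. We give a positive answer for this model.

\subsection{Tanaka's functional}\label{setting}
Let $d\ge2$ and $\gamma\in(0,1]$. We consider the equation
\begin{equation}\label{BE}
\partial_tf=Q(f),\quad \langle Q(f),\varphi\rangle=\iiint|(v-v_*)\cdot\omega|^\gamma\big(\varphi(v')-\varphi(v)\big)\dd\omega\dd f(v)\dd f(v_*),
\end{equation}
where $\mathrm{d}\omega$ is the uniform probability measure on $\mathbb{S}^{d-1}$ and
\[
v'=v-((v-v_*)\cdot\omega)\,\omega,\qquad v_*'=v_*+((v-v_*)\cdot\omega)\,\omega .
\]
The case $\gamma=1$ is that of \emph{hard spheres}. All these kernels are hard potentials with angular cutoff.

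Let $\cP$ be the set of probability measures on $\R^d$ with $\int v\dd f=0$ and $\int|v|^2\dd f=d$. Every positive measure with finite mass, finite energy and positive temperature is reduced to this case by translation and scaling. By \cite[Theorems 1.3 and 1.5]{LM1}, for each $f_0\in\cP$ there is a unique solution $(f_t)_{t\ge0}\subset\cP$ of \eqref{BE} which is continuous in the total variation norm with weight $1+|v|^2$ and continuously differentiable in the unweighted one. Each of its moments is bounded on $[t_0,\infty)$ for every $t_0>0$. By a solution of \eqref{BE} we always mean such a solution.

We write $M_n$ for the standard Gaussian measure on $\R^n$. The equilibrium in $\cP$ is $M=M_d$, and \emph{Tanaka's functional} is
\[
W_2^2(f,M)=\min\big\{\E|X-Y|^2:\ X\sim f,\ Y\sim M\big\}.
\]
As noted in \cite{GS2}, the squared Wasserstein distance can be lifted. Here the lifting is $W_2^2(F,M_{2d})$.

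Tanaka \cite{Ta} proved that $W_2$ is nonexpansive for Maxwell molecules, whose collision rate is independent of $|v-v_*|$. There are versions for inelastic collisions \cite{BoCa} and for Kac's particle system \cite{Ro}, and a proof by lifting for the Landau equation \cite{CDGT}. All of them concern Maxwell molecules. The obstacle is that Tanaka's coupling lets two pairs of particles collide simultaneously, which requires equal rates. For hard potentials there are Wasserstein stability estimates with bounds that grow in time, see e.g.\ \cite{FM}.

\subsection{Main results}
The first result, Theorem \ref{ThmMono}, states that for every $\gamma\in(0,1]$ and every solution of \eqref{BE},
\[
t\mapsto W_2(f_t,M)\quad\text{is nonincreasing.}
\]
We do not couple collisions. After lifting, a collision is a reflection of $\R^{2d}$, and its rate depends only on the reflected coordinate. This reduces the problem to an inequality for convex functions of one variable, Lemma \ref{Lem1D}.

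The second result, Theorem \ref{ThmExp}, concerns hard spheres. There is an explicit $\lambda=\lambda(d)>0$ such that
\begin{equation}\label{contraction}
W_2(f_t,M)\le e^{-\lambda t}\,W_2(f_0,M)\qquad\text{for all }f_0\in\cP,\ t\ge0 .
\end{equation}
No regularity, lower bound, finite entropy or additional moment is assumed. We obtain \eqref{contraction} from a linear inequality between Tanaka's functional and its dissipation. The corresponding inequality for the entropy is Cercignani's conjecture. It holds for kernels bounded below by $1+|v-v_*|^2$ \cite{Vi2}, but is false for hard spheres \cite{BC}.

Exponential convergence itself is known. For hard spheres in dimension three, Lu and Mouhot \cite[Theorem 1.5]{LM2}, building on \cite{Mo}, proved that $\|f_t-M\|\le C\|f_0-M\|^{1/2}e^{-\lambda_0t}$ in weighted total variation, where $\lambda_0$ is the spectral gap of the linearized operator. Our rate $\lambda$ is far smaller than $\lambda_0$. What \eqref{contraction} adds is a single distance to equilibrium which contracts at a uniform rate at every time and from every state.

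The last two results show that the collision operator matters. For $\gamma<1$, estimate \eqref{contraction} fails for every $\lambda>0$ (Proposition \ref{PropSharp}). For the Landau--Coulomb equation in $\R^3$, Tanaka's functional can increase (Theorem \ref{ThmLandau}). In particular, the extension of Wasserstein contractivity to more general potentials, suggested in \cite{CDGT}, is impossible in the Coulomb case.

We have not found any of these statements in the literature. Two general ideas are borrowed. Wasserstein distances are differentiated along jump processes by means of dual potentials in \cite{ACJ}, and the distance to equilibrium is compared with its own dissipation, for Fokker--Planck equations, in \cite{BGG}. We make no claim about the distance between two arbitrary solutions of \eqref{BE}, or about hard potentials with other angular kernels.

Section \ref{Sec2} establishes the monotonicity, Section \ref{Sec3} the estimate \eqref{contraction}, and Section \ref{Sec4} the two negative results. The differentiation in time and an inequality for symmetric tensors are treated in the appendix.

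\section{Monotonicity of Tanaka's functional}\label{Sec2}

Let $f\in\cP$ and $Y\sim M$. By Brenier's theorem \cite[Theorem 2.12]{Vi1}, there is a convex function $\chi:\R^d\to\R$ such that $\nabla\chi(Y)\sim f$ and the coupling $(\nabla\chi(Y),Y)$ is optimal. We call $\chi$ the \emph{potential} of $f$, and denote Legendre transforms by an asterisk. Then
\begin{equation}\label{corr}
W_2^2(f,M)=2d-2\,\cC(f),\qquad \cC(f):=\max_{X\sim f}\E[X\cdot Y]=\int\chi^*\dd f+\int\chi\dd M .
\end{equation}
For any other convex $\tilde\chi\in L^1(M)$, Young's inequality gives
\begin{equation}\label{young}
\cC(f)\le\int\tilde\chi^*\dd f+\int\tilde\chi\dd M .
\end{equation}
These two relations lead to the following lemma, which is proved in Section \ref{A1}.

\begin{lemma}\label{LemTime}
Let $(f_t)$ be a solution of \eqref{BE}, let $t>0$, and let $\chi$ be the potential of $f_t$. Then $\langle Q(f_t),\chi^*\rangle$ is well defined in $(-\infty,\infty]$, and
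\[
\liminf_{h\downarrow0}\frac{\cC(f_t)-\cC(f_{t-h})}{h}\ge\langle Q(f_t),\chi^*\rangle .
\]
\end{lemma}

We shall bound the right-hand side from below by working on lines. Let $G$ be the standard Gaussian density on $\R$. For a nondecreasing $q:\R\to\R$ we put $q^{-1}(x)=\inf\{r:q(r)\ge x\}\in[-\infty,\infty]$.

\begin{definition}\label{Defg}
Let $\zeta:\R\to\R$ be convex, let $p$ be its right derivative, and set $q(r)=-p(-r)$. Let $J(r)$ be the interval with endpoints $p(r)$ and $q(r)$. The {\bf asymmetry} of $\zeta$ is the function
\[
g(r)=\int_{J(r)}|x|^\gamma\,|q^{-1}(x)-r|\dd x\in[0,\infty],\qquad r\in\R .
\]
\end{definition}

\begin{lemma}\label{Lem1D}
Let $\gamma\in(0,1]$, and let $\zeta:\R\to\R$ be convex with $\int|p|^\gamma(1+|\zeta^*(p)|)G\dd r<\infty$. Then
\[
I:=\int_\R|p|^\gamma\big(\zeta^*(-p)-\zeta^*(p)\big)\,G\dd r\ \ge\ \frac12\int_\R g\,G\dd r .
\]
\end{lemma}

\begin{proof}
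We may assume that $\zeta(0)=0$, so that $\zeta^*\ge0$, and that $I<\infty$. Then $\zeta^*(-p(r))<\infty$ for a.e.\ $r$. The function $\zeta^*$ is finite on $(\inf p,\sup p)$ and infinite outside $[\inf p,\sup p]$. Hence $\sup p=-\inf p=:L\in[0,\infty]$. The case $L=0$ is trivial, so let $L>0$.

On $(-L,L)$ the functions $a=p^{-1}$ and $b=q^{-1}$ are finite and nondecreasing. Almost everywhere, $(\zeta^*)'=a$ and $b(x)=-a(-x)$. In particular,
\begin{equation}\label{apb}
a(x)+b(x)\ge0\qquad\text{for a.e. }x\in(0,L).
\end{equation}
Define
\[
V(x)=\zeta^*(-x)-\zeta^*(x),\qquad K(x)=\int_{a(x)}^{b(x)}G\dd r .
\]
Then $V$ is odd, $V'=b-a$ a.e., and $V'K\ge0$ a.e. Moreover, $K(x)=\int(\one_{p>x}-\one_{q>x})G\dd r$ for a.e.\ $x$. Since $-p$ and $q$ have the same distribution under $G\dd r$,
\begin{equation}\label{layer}
I=\int_\R\big(p_+^\gamma V(p_+)-q_+^\gamma V(q_+)\big)G\dd r=\lim_{l\uparrow L}\int_0^l(x^\gamma V)'\,K\dd x .
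\end{equation}
To justify the last step, replace $p_+$ and $q_+$ by $p_+\wedge l$ and $q_+\wedge l$ and apply Fubini's theorem. Then let $l\uparrow L$ by dominated convergence, using that $\zeta^*$ is continuous on its domain and that $0\le\zeta^*(\pm(x\wedge l))\le\zeta^*(0)+\zeta^*(\pm x)$ for $x>0$.

We claim that the term in which the collision rate is differentiated has a sign:
\begin{equation}\label{claim}
\int_0^lx^{\gamma-1}\,V K\dd x\ge0,\qquad 0<l<L .
\end{equation}
Let
\[
m(x)=\int_0^1G\big((1-\sigma)a(x)_++\sigma b(x)_+\big)\dd\sigma .
\]
This function is positive and nonincreasing. We first show that $VK\ge mVV'$ a.e.\ on $(0,L)$.

If $a(x),b(x)\ge0$, then $K=mV'$ at $x$. If $a(x)<0$, then monotonicity and \eqref{apb} give $a<0<b$ a.e.\ on $(0,x)$, whence $V(x)\ge0$. Also $|a(x)|\le b(x)$, so the mean of $G$ over $[0,|a(x)|]$ is at least its mean over $[0,b(x)]$, which is $m(x)$. Therefore, at the point $x$,
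\[
K=\int_0^{|a|}G\dd r+\int_0^bG\dd r\ge m\,(|a|+b)=mV' .
\]
If $b(x)<0$, the same argument gives $V\le0$ and $K\le mV'$ at $x$.

The weight $x^{\gamma-1}m(x)$ is nonincreasing because $\gamma\le1$. Its superlevel sets in $(0,l)$ are thus intervals with endpoints $0$ and $x_\sigma$, $\sigma>0$. As $V(0)=0$, we get
\[
\int_0^lx^{\gamma-1}m\,VV'\dd x=\frac12\int_0^\infty V(x_\sigma)^2\dd\sigma\ge0 .
\]
This proves \eqref{claim}.

The function $V'K$ is even, so \eqref{layer} and \eqref{claim} yield
\[
I\ge\frac12\int_{-L}^L|x|^\gamma\,|b-a|\,|K|\dd x .
\]
If $x$ is an interior point of $J(r)$, then $|x|<L$ and $r$ lies between $a(x)$ and $b(x)$. In this case $|q^{-1}(x)-r|\le|b(x)-a(x)|$. By Tonelli's theorem, the last integral is therefore at least $\int gG\dd r$.
\end{proof}

Next, let $\Phi:\R^n\to\R$ be convex, let $e\in\R^n$ be a unit vector, and let $Rx=x-2(x\cdot e)e$. We write points of $\R^n$ as $z+re$ with $z\perp e$. Applying Definition \ref{Defg} to each function $\zeta_z(r)=\Phi(z+re)$, we obtain Borel functions $p,q,g$ on $\R^n$.

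\begin{proposition}\label{PropRefl}
Let $\gamma\in(0,1]$, $Y\sim M_n$ and $X=\nabla\Phi(Y)$. If $\E|X|^3<\infty$, then
\[
\E\Big[|X\cdot e|^\gamma\big(\Phi^*(RX)-\Phi^*(X)\big)\Big]\ge\frac12\,\E\,g(Y).
\]
\end{proposition}

\begin{proof}
Write $Y=z+re$. Then $z$ and $r$ are independent, $r$ has density $G$, and $X\cdot e=p$ almost surely. We have
\begin{align*}
\Phi^*(X)&=X\cdot Y-\Phi(Y)=X\cdot z+\zeta_z^*(p),\\
\Phi^*(RX)&\ge\sup_{\rho\in\R}\big(RX\cdot(z+\rho e)-\zeta_z(\rho)\big)=X\cdot z+\zeta_z^*(-p).
\end{align*}
The assertion follows by applying Lemma \ref{Lem1D} for fixed $z$ and integrating in $z$, once the integrability is checked.

By convexity, $|\Phi(Y)|\le C(1+|Y|)+|X||Y|$, which is square integrable. So is $\Phi(z)$, since it lies between an affine function of $z$ and $\frac12(\Phi(Y)+\Phi(RY))$. Hence $\zeta_z^*(p)=rp-\Phi(Y)$ is square integrable, and $\zeta_z^*(-p)\ge-\Phi(z)$ has a square integrable negative part. Thus the lemma applies for a.e.\ $z$, and so does Fubini's theorem.
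\end{proof}

We now lift. If $\chi$ is the potential of $f$, then the gradient of
\[
\Phi(y,y_*)=\chi(y)+\chi(y_*)
\]
transports $M_{2d}$ to $f\otimes f$, and $\Phi^*(v,v_*)=\chi^*(v)+\chi^*(v_*)$. For the unit vector $e=(\omega,-\omega)/\sqrt2$ we have
\[
R(v,v_*)=(v',v_*'),\qquad (v-v_*)\cdot\omega=\sqrt2\,(v,v_*)\cdot e .
\]
For any convex $\chi:\R^d\to\R$, and with this choice of $\Phi$ and $e$, we define
\[
\cD_\gamma(\chi)=\E\,g(y,y_*)\in[0,\infty].
\]
Here and in Section \ref{Sec3}, the expectation is over independent $y,y_*\sim M$ and uniformly distributed $\omega$.

\begin{theorem}\label{ThmMono}
Let $d\ge2$, $\gamma\in(0,1]$ and $f_0\in\cP$, and let $(f_t)$ be the solution of \eqref{BE}. Then $w(t)=W_2^2(f_t,M)$ is nonincreasing on $[0,\infty)$. More precisely, if $\chi_t$ is the potential of $f_t$, then
\begin{equation}\label{dini}
\limsup_{h\downarrow0}\frac{w(t)-w(t-h)}{h}\le-\frac12\,\cD_\gamma(\chi_t)\qquad\text{for all }t>0 .
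\end{equation}
\end{theorem}

\begin{proof}
For $t>0$ the measure $f_t$ has a finite third moment. Symmetrizing \eqref{BE} in $v,v_*$ and using Proposition \ref{PropRefl} for each $\omega$, we find
\[
\langle Q(f_t),\chi_t^*\rangle=\frac{2^{\gamma/2}}{2}\,\E\Big[|X\cdot e|^\gamma\big(\Phi^*(RX)-\Phi^*(X)\big)\Big]\ge\frac14\,\cD_\gamma(\chi_t).
\]
Together with \eqref{corr} and Lemma \ref{LemTime}, this gives \eqref{dini}. The function $w$ is continuous on $[0,\infty)$, and a continuous function whose upper left derivative is everywhere nonpositive is nonincreasing.
\end{proof}

\section{Exponential contraction for hard spheres}\label{Sec3}

In this section we bound $\cD_1(\chi)$ from below by Tanaka's functional. After a rescaling, the potential will have the form $\chi=\frac12|y|^2+u$ with
\begin{equation}\label{orth}
\|\nabla u\|^2:=\int|\nabla u|^2\dd M<\infty,\qquad\int\nabla u\dd M=0,\qquad\int y\cdot\nabla u\dd M=0 .
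\end{equation}
Write $y=s\omega+\eta$ and $y_*=s_*\omega+\eta_*$ with $\eta,\eta_*\perp\omega$. Then $r=(s-s_*)/\sqrt2$, and the reflection $R$ exchanges $s$ and $s_*$:
\[
y'=s_*\omega+\eta,\qquad y_*'=s\omega+\eta_* .
\]
Set
\[
A=\frac{\omega\cdot(\nabla u(y)-\nabla u(y_*))}{\sqrt2},\qquad A'=\frac{\omega\cdot(\nabla u(y')-\nabla u(y_*'))}{\sqrt2}.
\]
Almost surely,
\begin{equation}\label{pq}
p=r+A,\qquad q=r-A',\qquad p-q=A+A' .
\end{equation}
The first step is to show that $p-q$ controls the whole gradient of $u$.

\begin{lemma}\label{LemLin}
If $u$ is locally Lipschitz and satisfies \eqref{orth}, then
\[
\E(A+A')^2\ge c_d\,\|\nabla u\|^2,\qquad c_d:=\frac{2(d-1)}{d(d+2)} .
\]
\end{lemma}

\begin{proof}
Fix $\omega$ and let $k(s,\eta)=\omega\cdot\nabla u(s\omega+\eta)$. We use the orthogonal (Hoeffding) decomposition $k=k_1(s)+k_2(\eta)+k_3(s,\eta)$ in $L^2(M)$. Here $k_1=\E[k\,|\,s]$, the function $k_2$ has mean zero, and $k_3$ has mean zero in each variable separately. In the expression
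\[
\sqrt2\,(A+A')=k(s,\eta)-k(s_*,\eta_*)+k(s_*,\eta)-k(s,\eta_*),
\]
the terms with $k_1$ cancel, those with $k_2$ add up to $2k_2(\eta)-2k_2(\eta_*)$, and the four terms with $k_3$ are orthogonal to these and to each other. Hence
\begin{equation}\label{hoeff}
\E\big[(A+A')^2\,\big|\,\omega\big]=4\|k_2\|^2+2\|k_3\|^2\ge2\big(\|k\|^2-\|k_1\|^2\big).
\end{equation}

Let $T_n=\int D^nu\dd M$, with derivatives in the sense of distributions. These symmetric tensors are the Hermite coefficients of $u$, and Parseval's identity gives
\[
\|\nabla u\|^2=\sum_{n\ge1}\frac{|T_n|^2}{(n-1)!},\qquad\|k_1\|^2=\sum_{n\ge1}\frac{T_n(\omega,\dots,\omega)^2}{(n-1)!}.
\]
By \eqref{orth}, $T_1=0$ and $\tr T_2=0$. Lemma \ref{LemTensor} in the appendix therefore yields $\int\|k_1\|^2\dd\omega\le\frac3{d(d+2)}\|\nabla u\|^2$. Since $\int\|k\|^2\dd\omega=\frac1d\|\nabla u\|^2$, the assertion follows from \eqref{hoeff}.
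\end{proof}

The quantity $|p-q|$ is the vertical distance between two graphs, whereas $g$ involves their horizontal distance. The latter can be much smaller where the graphs are steep. The next lemma estimates this loss.

\begin{lemma}\label{LemWidth}
Let $p,q,g$ be as in Definition \ref{Defg} with $\gamma=1$, and let $\delta>0$, $\varepsilon\in(0,\frac12]$. Let $\mu,\mu^*:\R\to[0,\infty)$ be measurable. Assume that $\mu=0$ on $(-2\delta,2\delta)$ and that $\mu(r)\le\mu^*(\rho)$ whenever $|r-\rho|\le\delta$. Then
\[
\int(p-q)^2\mu\dd r\le\frac8{\varepsilon\delta}\int g\,\mu\dd r+64\,\varepsilon\int(q(r)-r)^2\mu^*(r)\dd r .
\]
\end{lemma}

\begin{proof}
Let $\ell(r,x)=\min\{|x|,|x-r|\}$. For fixed $r$ and $\sigma>0$, the set $\{x:\ell\le\sigma\}$ has measure at most $4\sigma$. Consequently,
\begin{equation}\label{ell}
\int_{J(r)}\ell(r,x)\dd x\ge\int_0^\infty\big(|p-q|-4\sigma\big)_+\dd\sigma=\frac{(p-q)^2}8 .
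\end{equation}
Call the pair $(r,x)$ \emph{good} if $|q^{-1}(x)-r|\ge\varepsilon\min\{|x-r|,\delta\}$, and \emph{bad} otherwise.

If $|r|\ge2\delta$, then $\max\{|x|,|x-r|\}\ge\delta$. For a good pair this gives $|x|\,|q^{-1}(x)-r|\ge\varepsilon\delta\,\ell(r,x)$. Hence
\begin{equation}\label{good}
\iint_{\text{good},\ x\in J(r)}\ell\,\mu\dd x\dd r\le\frac1{\varepsilon\delta}\int g\,\mu\dd r .
\end{equation}

Now fix an $x$ which occurs in some bad pair. Then $\theta=q^{-1}(x)$ is finite. Put
\[
D=|x-\theta|,\qquad l=\min\{D,\delta/2\},\qquad\bar\mu=\sup_{|r-\theta|\le\delta/2}\mu(r).
\]
If $(r,x)$ is bad, then $|x-r|\le D+\frac12|x-r|$. Thus $\ell\le|x-r|\le2D$ and $|r-\theta|\le2\varepsilon l\le\delta/2$. It follows that
\[
\int_{\{r:\,(r,x)\text{ bad}\}}\ell\,\mu\dd r\le8\varepsilon Dl\,\bar\mu .
\]
Let $U_x$ be the open interval with endpoints $\theta$ and $x$. Within distance $l$ of $\theta$ we have $\mu^*\ge\bar\mu$, and so
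\[
2\int_{U_x}|x-\rho|\,\mu^*(\rho)\dd\rho\ge2\bar\mu\int_0^l(D-\sigma)\dd\sigma\ge Dl\,\bar\mu .
\]
Since $q$ is nondecreasing, $\rho\in U_x$ implies that $x$ lies between $\rho$ and $q(\rho)$. The integral of $2|x-\rho|$ over such $x$ is $(q(\rho)-\rho)^2$. Integrating the last two estimates in $x$, we obtain
\begin{equation}\label{bad}
\iint_{\text{bad}}\ell\,\mu\dd x\dd r\le8\varepsilon\int(q(\rho)-\rho)^2\mu^*(\rho)\dd\rho .
\end{equation}
The lemma follows from \eqref{ell}, \eqref{good} and \eqref{bad}.
\end{proof}

For a Gaussian weight $\mu$, the passage to $\mu^*$ costs a factor $e^{\delta|r|}$. We control it by discarding the collisions in which $\omega$ is nearly parallel to $y$ or $y_*$. Let
\[
\Lambda_d=\int e^{1+|y|}\dd M(y).
\]

\begin{proposition}\label{PropCoer}
Let $\chi=\frac12|y|^2+u$ be convex, with $u$ satisfying \eqref{orth}. Then
\[
\cD_1(\chi)\ge2^{-23}c_d^3\Lambda_d^{-1}\,\|\nabla u\|^2 .
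\]
\end{proposition}

\begin{proof}
Let $\delta=c_d/80$ and consider the event
\[
\Omega=\big\{|r|\ge2\delta,\ \ \delta|s|\le|\eta|,\ \ \delta|s_*|\le|\eta_*|\big\}.
\]
Conditionally on $y\neq0$, the first condition fails with probability at most $4\delta/\sqrt\pi\le3\delta$, because $s_*$ is a standard Gaussian variable independent of $(y,\omega)$. Each of the other two fails with probability at most $\mathbb{P}(|\omega_2|<\delta|\omega_1|)=\frac2\pi\arctan\delta\le\delta$. The same bounds hold conditionally on $y_*$. As $A^2\le|\nabla u(y)|^2+|\nabla u(y_*)|^2$, we get
\[
\E[\one_{\Omega^c}A^2]\le10\,\delta\,\|\nabla u\|^2 .
\]
The reflection $R$ preserves the underlying measure and exchanges $A$ and $A'$. Covering the space by $\Omega$, $R\Omega$ and $\Omega^c\cap R\Omega^c$, we find
\[
\E(A+A')^2\le2\,\E[\one_\Omega(A+A')^2]+4\,\E[\one_{\Omega^c}A^2].
\]
By \eqref{pq}, Lemma \ref{LemLin} and the choice of $\delta$, this shows that
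\begin{equation}\label{onOmega}
\E[\one_\Omega(p-q)^2]\ge\frac{c_d}4\,\|\nabla u\|^2 .
\end{equation}

Let $\Omega^*=\{\delta|s|\le|\eta|+1,\ \delta|s_*|\le|\eta_*|+1\}$. For fixed $\omega$, and on each line parallel to $e$, the weights
\[
\mu=G(r)\one_\Omega,\qquad\mu^*=G(r)e^{\delta|r|}\one_{\Omega^*}
\]
satisfy the assumptions of Lemma \ref{LemWidth}. Indeed, a change of $r$ by at most $\delta$ changes $s$ and $s_*$ by at most $\delta$ and leaves $\eta,\eta_*$ fixed, and $G(r)\le G(\rho)e^{\delta|\rho|}$ for $|r-\rho|\le\delta$. We integrate the resulting inequality over the lines and over $\omega$. In view of \eqref{pq},
\begin{equation}\label{applied}
\E[\one_\Omega(p-q)^2]\le\frac8{\varepsilon\delta}\,\cD_1(\chi)+64\,\varepsilon\,\E\big[\one_{\Omega^*}e^{\delta|r|}(A')^2\big].
\end{equation}

On $\Omega^*$ we have
\[
\delta|r|\le\frac{|s|+|\eta_*|+1}{\sqrt2}\le1+|y_*'|,
\]
and in the same way $\delta|r|\le1+|y'|$. The variables $y'$ and $y_*'$ are independent with law $M$. Therefore
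\[
\E\big[\one_{\Omega^*}e^{\delta|r|}(A')^2\big]\le\E\big[e^{1+|y_*'|}|\nabla u(y')|^2+e^{1+|y'|}|\nabla u(y_*')|^2\big]=2\Lambda_d\|\nabla u\|^2 .
\]
With $\varepsilon=c_d/(1024\Lambda_d)$, the last term in \eqref{applied} is at most $\frac{c_d}8\|\nabla u\|^2$. By \eqref{onOmega},
\[
\cD_1(\chi)\ge\frac{\varepsilon\delta c_d}{64}\,\|\nabla u\|^2\ge2^{-23}c_d^3\Lambda_d^{-1}\|\nabla u\|^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{ThmExp}
Let $d\ge2$ and $\lambda=2^{-26}c_d^3\Lambda_d^{-1}$. For every $f\in\cP$ with potential $\chi$,
\begin{equation}\label{cerc}
\cD_1(\chi)\ge4\lambda\,W_2^2(f,M).
\end{equation}
Consequently, for $\gamma=1$ and every $f_0\in\cP$, the solution of \eqref{BE} satisfies
\[
W_2(f_t,M)\le e^{-\lambda t}\,W_2(f_0,M),\qquad t\ge0 .
\]
\end{theorem}

\begin{proof}
Let $\kappa=\cC(f)/d$. By \eqref{corr}, $W_2^2(f,M)=2d(1-\kappa)$, so $\kappa\le1$. Moreover,
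\[
2d\kappa=\E\big[(y-y_*)\cdot(\nabla\chi(y)-\nabla\chi(y_*))\big]>0,
\]
since $\chi$ is convex and not affine. The function $u=\chi/\kappa-\frac12|y|^2$ satisfies \eqref{orth}, and $\|\nabla u\|^2=d/\kappa^2-d$.

A change of variables in Definition \ref{Defg} shows that $\cD_1(\chi)=\kappa^2\cD_1(\chi/\kappa)$. Proposition \ref{PropCoer} now gives
\[
\cD_1(\chi)\ge8\lambda\,d(1-\kappa^2)\ge8\lambda\,d(1-\kappa)=4\lambda\,W_2^2(f,M).
\]
By \eqref{dini} and \eqref{cerc}, the continuous function $e^{2\lambda t}W_2^2(f_t,M)$ has a nonpositive upper left derivative at every $t>0$. It is thus nonincreasing.
\end{proof}

\begin{remark}
For every $\gamma\in(0,1]$, the function $w$ in Theorem \ref{ThmMono} decreases strictly as long as it is positive. Indeed, if $g(r)=0$ and $p(r)\ne q(r)$, then $r$ is one of the countably many jump points of $q$. So $\cD_\gamma(\chi)=0$ forces $p=q$ a.e. Lemma \ref{LemLin}, applied to the function $u$ of the last proof, then gives $\kappa=1$, that is, $f=M$.
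\end{remark}

\section{Other collision operators}\label{Sec4}

The proof of \eqref{cerc} used that $\cD_1$ is homogeneous of degree two. The restriction to $\gamma=1$ cannot be removed.

\begin{proposition}\label{PropSharp}
Let $d\ge2$ and $\gamma\in(0,1)$. There is no $\lambda>0$ such that the solutions of \eqref{BE} satisfy \eqref{contraction}.
\end{proposition}

\begin{proof}
Since $W_2^2(f_0,M)\le2d$, estimate \eqref{contraction} would imply
\begin{equation}\label{lowerC}
\cC(f_t)\ge d\,(1-e^{-2\lambda t})\qquad\text{for all }f_0\in\cP,\ t\ge0 .
\end{equation}
Let $m(t)=\int|v|\dd f_t$. From $|v'|-|v|\le|v-v_*|$ and H\"older's inequality,
\[
m'\le4\int|v|^{1+\gamma}\dd f_t\le4d^\gamma m^{1-\gamma},\qquad\text{hence}\qquad m(t)^\gamma\le m(0)^\gamma+4d\,t .
\]
Given $t\in(0,1)$, choose $f_0=(1-\sigma)\delta_0+\frac\sigma2(\delta_{v_0}+\delta_{-v_0})$ with $\sigma|v_0|^2=d$, and with $\sigma$ so small that $m(0)=\sqrt{\sigma d}\le t^{1/\gamma}$. Then $m(t)\le Ct^{1/\gamma}$. With $\rho=\log(1/t)$ we obtain
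\[
\cC(f_t)\le\rho\,m(t)+\sqrt d\,\Big(\int(|y|-\rho)_+^2\dd M\Big)^{1/2}=o(t)\qquad\text{as }t\to0 .
\]
This contradicts \eqref{lowerC}.
\end{proof}

Finally, let $d=3$. The Landau--Coulomb equation is $\partial_tf=Q_L(f,f)$, where
\[
\langle Q_L(\tilde f,f),\varphi\rangle=-\iint\nabla\varphi(v)\cdot\mathsf a(v-v_*)\big(\tilde f(v_*)\nabla f(v)-f(v)\nabla\tilde f(v_*)\big)\dd v_*\dd v
\]
and $\mathsf a(z)=|z|^{-3}(|z|^2\,\mathrm{Id}-z\otimes z)$. We identify measures with their densities. If $f_0\in\cP$ is smooth and has Gaussian decay together with its derivatives, then there is a solution $(f_t)\subset\cP$ in the class $C^1([0,t_0);L^1((1+|v|^2)\dd v))$ for some $t_0>0$, see \cite{HST}.

\begin{theorem}\label{ThmLandau}
There is a smooth positive radial density $f_0\in\cP$ on $\R^3$, equal to a sum of two Gaussian functions outside a compact set, with the following property. Every solution of the Landau--Coulomb equation in the above class with initial datum $f_0$ satisfies $W_2(f_t,M)>W_2(f_0,M)$ for all sufficiently small $t>0$.
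\end{theorem}

\begin{proof}
Let $B_\rho$ be the centred ball of radius $\rho$. For a positive radial function $f$ of mass at most one, define
\[
Z_f(v)=T(|v|)\frac v{|v|},\qquad\text{where}\quad M(B_{T(\rho)})=\int_{B_\rho}f\dd v .
\]
Since $T$ is increasing, $Z_f=\nabla\varphi_f$ for a convex function $\varphi_f$. If $f\in\cP$, then $Z_f$ transports $f$ to $M$, so $\varphi_f^*$ is the potential of $f$. By \eqref{corr} and \eqref{young},
\[
\cC(f_t)-\cC(f_0)\le\int\varphi_{f_0}\,(f_t-f_0)\dd v .
\]
It thus suffices to find a density $f$ of the stated form with
\begin{equation}\label{goal}
|Z_f(v)|\le C(1+|v|)\qquad\text{and}\qquad\langle Q_L(f,f),\varphi_f\rangle<0 .
\end{equation}
Both properties are preserved by dilations, so we need not normalize the energy.

Let $k$ be smooth and radial, with $\nabla k$ compactly supported and $\int k\dd M=0$. For small $\sigma,\varepsilon>0$ put
\[
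h=(1+\sigma k)M,\qquad h_\varepsilon=\varepsilon^{-3}h(\cdot/\varepsilon),\qquad f=\tfrac12(h_\varepsilon+M).
\]
The mass of $f$ outside $B_\rho$ is at least $\frac12M(B_\rho^c)$. This gives the first property in \eqref{goal}, uniformly in $\varepsilon$. Also, $Z_f(\varepsilon v)\to Z_{h/2}(v)$ as $\varepsilon\to0$.

We expand $Q_L(f,f)$ by bilinearity and note that $Q_L(M,M)=0$. The two mixed terms contribute $O(\varepsilon^{-1})$. Indeed, $|\mathsf a(z)|\le|z|^{-1}$, the convolution of $|z|^{-1}$ with a bounded rapidly decaying function is bounded, and $\int(1+|v|)(h_\varepsilon+|\nabla h_\varepsilon|)\dd v=O(\varepsilon^{-1})$. Rescaling the remaining term, we get by dominated convergence
\begin{multline*}
\lim_{\varepsilon\to0}4\varepsilon^2\langle Q_L(f,f),\varphi_f\rangle\\
=-\iint Z_{h/2}(v)\cdot\mathsf a(v-v_*)\big(h(v_*)\nabla h(v)-h(v)\nabla h(v_*)\big)\dd v_*\dd v=:S(\sigma).
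\end{multline*}

Write $Z=Z_{M/2}$. The fields $Z_{h/2}$ are uniformly bounded and converge pointwise to $Z$ as $\sigma\to0$. Using $\mathsf a(z)z=0$ and symmetrizing, we find
\[
\lim_{\sigma\to0}\frac{S(\sigma)}\sigma=-\frac12\iint\big(Z(v)-Z(v_*)\big)\cdot\mathsf a(v-v_*)\big(\nabla k(v)-\nabla k(v_*)\big)\dd M(v_*)\dd M(v).
\]
If $\nabla k$ is replaced by $Z$, the double integral is strictly positive. Otherwise $Z(v)-Z(v_*)$ would be parallel to $v-v_*$ almost everywhere. This forces $|Z(v)|/|v|$ to be constant, whereas $Z$ is bounded and nonzero.

Now take for $\nabla k$ the product of $Z$ with a smooth radial cutoff, which has values in $[0,1]$, has compact support in $\R^3\setminus\{0\}$, and equals one on a sufficiently large annulus. By dominated convergence, the double integral remains positive. Choosing first $\sigma$ and then $\varepsilon$ small, we obtain \eqref{goal}.
\end{proof}

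\section{Appendix}

\subsection{Proof of Lemma \ref{LemTime}}\label{A1}
We normalize $\chi(0)=0$, so that $\varphi=\chi^*\ge0$. As in the proof of Proposition \ref{PropRefl}, $\varphi\in L^2(f_t)$. The collision frequency
\[
\nu_\tau(v)=\iint|(v-v_*)\cdot\omega|^\gamma\dd\omega\dd f_\tau(v_*)
\]
satisfies $\nu_\tau\le C(1+|v|)$ and $|\nu_\tau-\nu_t|\le W_2(f_\tau,f_t)^\gamma$. Write $Q(f_\tau)=Q^+(f_\tau)-\nu_\tau f_\tau$, where $Q^+(f_\tau)$ is a positive measure. Since $\int\nu_t\varphi\dd f_t<\infty$, the quantity $\langle Q(f_t),\varphi\rangle$ is well defined.

The function $\varphi$ may take the value $+\infty$, so we regularize it. For $0<h<\min\{1,t/2\}$ let
\[
\chi_h(y)=\chi(y)+(|y|-1/h)_+^2,\qquad\varphi_h=\chi_h^* .
\]
Then $0\le\varphi_h\uparrow\varphi$ and $\int(\chi_h-\chi)\dd M=o(h)$ as $h\downarrow0$. If $\xi$ is a subgradient of $\chi$ at $0$, then $\varphi_h(v)\le|v-\xi|/h+|v-\xi|^2/4$. In particular, $\varphi_h(v)\le C|v|^2$ for $|v|\ge1/h$, with $C$ independent of $h$. The moments of $f_\tau$ are bounded for $\tau\ge t/2$, so $\varphi_h$ is an admissible test function on $[t-h,t]$. From \eqref{corr} and \eqref{young},
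\begin{equation}\label{incr}
\cC(f_t)-\cC(f_{t-h})\ge\int\varphi_h\dd(f_t-f_{t-h})-o(h)=\int_{t-h}^t\langle Q(f_\tau),\varphi_h\rangle\dd\tau-o(h).
\end{equation}

Let $\tau\in[t-h,t]$. The inequality $\partial_\tau f_\tau\ge-C(1+|v|)f_\tau$ gives $f_\tau\le e^{Ch(1+|v|)}f_t$. Hence, uniformly in $\tau$,
\[
\int\nu_\tau\varphi_h\dd f_\tau\le\int_{|v|\le1/h}\big(\nu_t+o(1)\big)\,e^{Ch(1+|v|)}\varphi\dd f_t+Ch\int|v|^4\dd f_\tau .
\]
The right-hand side tends to $\int\nu_t\varphi\dd f_t$ by dominated convergence.

For the gain term, fix $h_0$ and $N>0$. If $h\le h_0$, then
\[
\langle Q^+(f_\tau),\varphi_h\rangle\ge\langle Q^+(f_\tau),\varphi_{h_0}\wedge N\rangle .
\]
As $\tau\to t$, the right-hand side converges to $\langle Q^+(f_t),\varphi_{h_0}\wedge N\rangle$, by continuity in weighted total variation. We divide \eqref{incr} by $h$ and let $h\downarrow0$. The lemma follows by monotone convergence as $N\to\infty$ and $h_0\downarrow0$. \qed

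\subsection{Spherical averages of symmetric tensors}
We denote by $|T|$ the Euclidean norm of a tensor $T$, and by $\tr T$ its contraction in two indices.

\begin{lemma}\label{LemTensor}
Let $T$ be a symmetric $n$-tensor on $\R^d$. Assume that $n\ge3$, or that $n=2$ and $\tr T=0$. Then
\[
\int T(\omega,\dots,\omega)^2\dd\omega\le\frac3{d(d+2)}\,|T|^2 .
\]
\end{lemma}

\begin{proof}
The integral of $\omega_{i_1}\cdots\omega_{i_{2n}}$ is the number of pairings of the $2n$ positions in which paired indices agree, divided by $d(d+2)\cdots(d+2n-2)$. For $n=2$ and $\tr T=0$, the left-hand side therefore equals $2|T|^2/(d(d+2))$. For $n=3$ it equals
\[
\frac{6|T|^2+9|\tr T|^2}{d(d+2)(d+4)} .
\]
For a unit vector $\xi$, the number $\xi\cdot\tr T$ is the scalar product of $T$ with the symmetrization of $\mathrm{Id}\otimes\xi$, whose squared norm is $(d+2)/3$. Hence $9|\tr T|^2\le3(d+2)|T|^2$, which settles the case $n=3$. For $n>3$, the Cauchy--Schwarz inequality gives
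\[
T(\omega,\dots,\omega)^2\le\sum_{i_1,\dots,i_{n-3}}T(e_{i_1},\dots,e_{i_{n-3}},\omega,\omega,\omega)^2,
\]
and we apply the case $n=3$ to each summand.
\end{proof}

\begin{thebibliography}{99}
\footnotesize

\bibitem{ACJ} A. Alfonsi, J. Corbetta and B. Jourdain. Evolution of the Wasserstein distance between the marginals of two Markov processes. \emph{Bernoulli} 24 (2018). arXiv:1606.02994.

\bibitem{BC} A. V. Bobylev and C. Cercignani. On the rate of entropy production for the Boltzmann equation. \emph{J. Stat. Phys.} 94 (1999), 603--618.

\bibitem{BoCa} F. Bolley and J. A. Carrillo. Tanaka theorem for inelastic Maxwell models. \emph{Comm. Math. Phys.} 276 (2007), 287--314.

\bibitem{BGG} F. Bolley, I. Gentil and A. Guillin. Convergence to equilibrium in Wasserstein distance for Fokker--Planck equations. \emph{J. Funct. Anal.} 263 (2012), 2430--2457.

\bibitem{CDGT} F.-U. Caja-Lopez, M. G. Delgadino, M.-P. Gualdani and M. Taskovic. Contractivity of Wasserstein distance and exponential decay for the Landau equation with Maxwellian molecules. arXiv:2504.13802.

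\bibitem{FM} N. Fournier and C. Mouhot. On the well-posedness of the spatially homogeneous Boltzmann equation with a moderate angular singularity. \emph{Comm. Math. Phys.} 289 (2009), 803--824.

\bibitem{GS2} N. Guillen and L. Silvestre. The Landau equation and Fisher information. arXiv:2507.05167.

\bibitem{GS1} N. Guillen and L. Silvestre. The Landau equation does not blow up. \emph{Acta Math.} 234 (2025), 315--375.

\bibitem{HST} C. Henderson, S. Snelson and A. Tarfulea. Local existence, lower mass bounds, and a new continuation criterion for the Landau equation. \emph{J. Differential Equations} 266 (2019), 1536--1577.

\bibitem{ISV} C. Imbert, L. Silvestre and C. Villani. On the monotonicity of the Fisher information for the Boltzmann equation. \emph{Invent. Math.} (2026). arXiv:2409.01183.

\bibitem{LM1} X. Lu and C. Mouhot. On measure solutions of the Boltzmann equation, part I: moment production and stability estimates. \emph{J. Differential Equations} 252 (2012), 3305--3363.

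\bibitem{LM2} X. Lu and C. Mouhot. On measure solutions of the Boltzmann equation, part II: rate of convergence to equilibrium. \emph{J. Differential Equations} 258 (2015), 3742--3810.

\bibitem{MZ} F. Merz and R. Zacher. Nonlocal Fisher information: lifting, local limit, and the Blachman-Stam inequality. arXiv:2603.22079.

\bibitem{Mo} C. Mouhot. Rate of convergence to equilibrium for the spatially homogeneous Boltzmann equation with hard potentials. \emph{Comm. Math. Phys.} 261 (2006), 629--672.

\bibitem{Ro} M. Rousset. A $N$-uniform quantitative Tanaka's theorem for the conservative Kac's $N$-particle system with Maxwell molecules. arXiv:1407.1965.

\bibitem{Si} L. Silvestre. The entropy production is not always monotone for hard spheres or for Maxwell molecules. arXiv:2609.01753.

\bibitem{Ta} H. Tanaka. Probabilistic treatment of the Boltzmann equation of Maxwellian molecules. \emph{Z. Wahrsch. Verw. Gebiete} 46 (1978), 67--105.

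\bibitem{Vi2} C. Villani. Cercignani's conjecture is sometimes true and always almost true. \emph{Comm. Math. Phys.} 234 (2003), 455--490.

\bibitem{Vi1} C. Villani. \emph{Topics in Optimal Transportation}. Graduate Studies in Mathematics 58, Amer. Math. Soc., 2003.

\end{thebibliography}

\end{document}
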